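# A short convergence proof for multicriteria steepest descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fliege and Svaiter showed that, for continuously differentiable objectives, every accumulation point of their inexact steepest descent method with Armijo steps is Pareto critical. We give a short, self-contained proof under the same assumptions. It uses one fixed descent vector and the mean value theorem. It needs no continuity of the optimal value of the direction problem, no bound on the directions, no limit direction and no case distinction on the step lengths. The same step estimate proves their theorem on feasible directions as it is worded, that is, for Lipschitz gradients and Armijo steps that stay feasible. If the line search also backtracks for feasibility, we prove that theorem under the added assumption that the constraint gradients are bounded along the iterates. An example shows that this assumption cannot be dropped.

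**Key words:** Multicriteria optimization, Pareto critical points, steepest descent, Armijo rule, feasible directions

## 1 Introduction

A descent method for multicriteria optimization moves along directions in which all objective functions decrease together. The points at which the linearized objectives admit no such direction are called *Pareto critical*. The basic method of this kind is the steepest descent method of Fliege and Svaiter [4], and the basic result about it [4, Theorem 1] is that its accumulation points are Pareto critical.

The original proof rests on three auxiliary results: continuity of the optimal value of the direction problem, a bound on its approximate solutions, and finiteness of the line search. It then separates two cases, according to whether or not the step lengths tend to zero along a subsequence. If they do, further subsequences supply a limit direction and an objective that violates the Armijo test, and two limits are taken in succession. The later proof in [2, Theorem 5.1], which also draws on [6], has the same structure. The textbook proof for one objective [3, Proposition 1.2.1] likewise passes to a limit direction.

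Direct estimates of the decrease per iteration are available for Lipschitz or Hölder continuous gradients [5, 9], but the theorem assumes neither. Convergence has also been proved for a wider class of directions, defined by comparison with the steepest one [7].

In this paper, we show directly that every iteration starting near a noncritical point lowers all objectives by a fixed amount. Two ingredients are classical. The principle that such a locally uniform decrease excludes accumulation is that of Polak's algorithm models [10, Section 1.3]. Our Lemma 2 is a vector form of the usual estimate for Armijo's rule [1] in terms of the modulus of continuity of the gradient, as in Ortega and Rheinboldt [8, Section 14.2]. The simplification lies in Lemma 1, which obtains the hypothesis of that estimate from a single comparison vector, without any analysis of the direction problem. No cited result is used in the proofs.

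Sections 3 to 6 contain the proof. Section 7 applies Lemma 2 to the constrained result [4, Theorem 2], which its authors introduce as their main theorem.

## 2 Notation

Throughout, $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, with components $F_i$ and Jacobian $JF$. The norm $\|\cdot\|$ is Euclidean, and vectors are compared componentwise. Put

$$f_x(v):=\max_{i=1,\dots,m}\nabla F_i(x)^\top v .$$

A point $x$ is *Pareto critical* if no $v\in\mathbb R^n$ satisfies $f_x(v)<0$. Two parameters $\beta\in\,]0,1[$ and $\sigma\in\,]0,1]$ are fixed.

## 3 Estimating the search direction

The direction problem at $x$ is to minimize the continuous and coercive function

$$q_x(v):=f_x(v)+\tfrac12\|v\|^2 .$$

Let $\alpha(x)$ be its minimum value. The method may use any $v$ with

$$q_x(v)\le\sigma\alpha(x). \tag{1}$$

**Lemma 1.** *If $y$ is not Pareto critical, there are $\delta>0$ and a neighborhood $U$ of $y$ such that, for all $x\in U$ and all $v$ satisfying (1),*

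$$f_x(v)\le-\delta\max\{\|v\|,\delta\}.$$

*Proof:* Take $u$ with $f_y(u)<0$. Since $q_y(\lambda u)=\lambda f_y(u)+\frac12\lambda^2\|u\|^2$ for $\lambda>0$, we may shorten $u$ so that $q_y(u)<0$. Choose $\delta>0$ with $\sigma q_y(u)<-\delta^2$. As $JF$ is continuous, $U:=\{x\mid \sigma q_x(u)<-\delta^2\}$ is a neighborhood of $y$. For $x\in U$, (1) gives

$$f_x(v)+\tfrac12\|v\|^2\le\sigma\alpha(x)\le\sigma q_x(u)<-\delta^2 .$$

Finally, $\delta^2+\frac12\|v\|^2$ is at least $\delta^2$ and at least $\delta\|v\|$. □

## 4 Estimating the step length

The *Armijo step* at $x$ along $v$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$F(x+tv)\le F(x)+\beta t\,JF(x)v. \tag{2}$$

**Lemma 2.** *Let $x,v\in\mathbb R^n$, $\delta>0$ and $0<r\le M$. Suppose that $\|v\|\le M$, $f_x(v)\le-\delta M$ and*

$$\|\nabla F_i(z)-\nabla F_i(x)\|\le(1-\beta)\delta\quad\text{for } \|z-x\|\le r,\ i=1,\dots,m. \tag{3}$$

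*Then (2) holds for all $t\in\,]0,r/M]$. The Armijo step exists and lowers every $F_i$ by at least $\beta\delta r/2$.*

*Proof:* Let $0<t\le r/M$, so that $\|tv\|\le r$. The mean value theorem, (3) and $\delta M\le-\nabla F_i(x)^\top v$ give

$$F_i(x+tv)-F_i(x)\le t\nabla F_i(x)^\top v+t(1-\beta)\delta M\le\beta t\nabla F_i(x)^\top v ,$$

which is (2). Since $r/M\le1$, one of the numbers $1,\frac12,\frac14,\dots$ lies in $]r/(2M),r/M]$. So the Armijo step $t$ exists and exceeds $r/(2M)$. By (2), it lowers each $F_i$ by at least $\beta t\delta M\ge\beta\delta r/2$. □

The decrease does not depend on $M$. This is why we need no bound on the directions.

## 5 The algorithm

**Algorithm 1** (Fliege and Svaiter [4]). Given $x^{(1)}\in\mathbb R^n$, repeat for $k=1,2,\dots$:

1. Terminate if $x^{(k)}$ is Pareto critical.
2. Pick any $v^{(k)}$ satisfying (1) at $x=x^{(k)}$.
3. Let $t_k$ be the Armijo step at $x^{(k)}$ along $v^{(k)}$, and put $x^{(k+1)}:=x^{(k)}+t_kv^{(k)}$.

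If Step 2 is reached, Lemma 1 applies with $y=x^{(k)}$. Lemma 2, with $M=\max\{\|v^{(k)}\|,\delta\}$ and $r$ small, then shows that $t_k$ exists and that $F(x^{(k+1)})<F(x^{(k)})$.

## 6 Convergence of the method

A finite run ends at a Pareto critical point, so only infinite runs need attention.

**Theorem 1.** *Let $F$ be continuously differentiable and let $(x^{(k)})_k$ be an infinite sequence generated by Algorithm 1. Then all its accumulation points are Pareto critical. If $\{x\mid F(x)\le F(x^{(1)})\}$ is bounded, then the sequence is bounded and an accumulation point exists.*

*Proof:* Let $y$ be an accumulation point. Since $F$ is continuous and $F(x^{(k)})$ decreases, $F(x^{(k)})\ge F(y)$ for all $k$.

Suppose that $y$ is not Pareto critical, and take $\delta$ and $U$ from Lemma 1. Choose $r\in\,]0,\delta]$ so small that the closed ball of radius $2r$ about $y$ lies in $U$ and that, on this ball, each $\nabla F_i$ stays within $(1-\beta)\delta/2$ of $\nabla F_i(y)$. Whenever $\|x^{(k)}-y\|\le r$, Lemma 2 applies with $M=\max\{\|v^{(k)}\|,\delta\}$ and yields

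$$F_1(x^{(k+1)})\le F_1(x^{(k)})-\beta\delta r/2 .$$

This happens for infinitely many $k$. Hence $F_1(x^{(k)})\to-\infty$, a contradiction.

The last assertion holds because all iterates lie in the given level set. □

## 7 The constrained case

Let $G:=\{x\mid g_j(x)\le0,\ j=1,\dots,\ell\}$ with continuously differentiable $g_j$. Fix $\varepsilon>0$ and put $I_\varepsilon(x):=\{j\mid g_j(x)\ge-\varepsilon\}$. The direction $v$ is now taken from a solution $(\gamma,v)$ of

$$\begin{aligned}\min\quad&\gamma\\ \text{subject to}\quad& f_x(v)\le\gamma,\\ &\nabla g_j(x)^\top v\le\gamma,\quad j\in I_\varepsilon(x),\\ &\|v\|_\infty\le1 .\end{aligned} \tag{4}$$

The optimal value $\alpha(x,\varepsilon)$ is nonpositive, as $(0,0)$ is feasible.

The step rule in [4, Theorem 2] can be read in two ways. The statement concerns a sequence in $G$ and mentions only the Armijo criterion; this is case (a) below. Its proof suggests that infeasible trial steps are also rejected; this is case (b), where we add a boundedness assumption that is not in [4].

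**Theorem 2.** *Let $JF$ be Lipschitz continuous. Let $(x^{(k)})_k\subset G$ satisfy $x^{(k+1)}=x^{(k)}+t_kv^{(k)}$, where $v^{(k)}$ solves (4) at $x^{(k)}$. Assume one of the following.*

*(a) Each $t_k$ is the Armijo step.*

*(b) Each $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying both (2) and $x^{(k)}+tv^{(k)}\in G$. Moreover, the $\nabla g_j$ are Lipschitz continuous and the sequences $(\nabla g_j(x^{(k)}))_k$ are bounded.*

*Then $\alpha(x^{(k)},\varepsilon)\to0$, or $F_i(x^{(k)})\to-\infty$ for all $i$.*

*Proof:* By (2) and (4), $F(x^{(k)})$ is nonincreasing. Put $M:=\sqrt n$, so that $\|v^{(k)}\|\le M$. If $\alpha(x^{(k)},\varepsilon)\not\to0$, there is a $\delta>0$ with $\alpha(x^{(k)},\varepsilon)\le-\delta M$ for infinitely many $k$. It suffices to show that each such iteration lowers all $F_i$ by a fixed amount.

Let $L$ be a common Lipschitz constant of the $\nabla F_i$ and, in case (b), of the $\nabla g_j$. Choose $r\in\,]0,1]$ with $Lr\le(1-\beta)\delta$. Then Lemma 2 applies at these iterations, which settles (a).

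In case (b), let $C$ bound all $\|\nabla g_j(x^{(k)})\|$, and require also $r(C+\delta)\le\varepsilon$. At one of the iterations above, write $x=x^{(k)}$ and $v=v^{(k)}$. For $0<t\le r/M$, the mean value theorem gives

$$g_j(x+tv)\le g_j(x)+t\left(\nabla g_j(x)^\top v+\delta M\right).$$

If $j\in I_\varepsilon(x)$, both terms on the right are nonpositive. Otherwise their sum is at most $-\varepsilon+r(C+\delta)\le0$. So every such $t$ passes both tests. Hence $t_k>r/(2M)$, and (2) again gives a decrease of at least $\beta\delta r/2$. □

The added assumption in (b) holds whenever the iterates are bounded. It cannot be omitted.

**Example.** Write $x=(a,b)\in\mathbb R^2$. Take one objective $F(a,b):=b$ and one constraint

$$g(a,b):=2+h(a)-ab,\qquad h(a):=\int_0^1\cos(2\pi as)\,ds .$$

Since $h''$ is bounded, $\nabla g=(h'(a)-b,\,-a)$ is Lipschitz continuous. Since $|h|\le1$, we have $a\neq0$ and hence $\nabla g\ne0$ on $G$, so the constraint qualification of [4] holds. At positive integers $a$, the formula $h(a)=\sin(2\pi a)/(2\pi a)$ gives $h(a)=0$ and $h'(a)=1/a$.

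Start at $(1,2)$ and use the step rule of (b). As $F$ is linear, (2) holds along every descent direction. We check inductively that, at each iterate, $a$ is a positive integer, $ab\ge2$ and $b\le2$.

1. If $ab>2+\varepsilon$, then $I_\varepsilon(x)$ is empty and $\alpha(x,\varepsilon)=-1$. We take the solution $v=(0,-1)$ of (4). The step keeps $a$, lowers $b$ and preserves feasibility.
2. If $ab\le2+\varepsilon$, put $c:=b-1/a\in\,]0,2[$. Problem (4) minimizes $\max\{v_2,\,-cv_1-av_2\}$. The mean of these two terms with weights $a/(a+1)$ and $1/(a+1)$ is $-cv_1/(a+1)\ge-c/(a+1)$. Both terms equal this bound at $v=(1,-c/(a+1))$, so we may take this $v$. The full step lowers $b$, replaces $a$ by $a+1$, and replaces $ab$ by $(a+1)b-c=ab+1/a$. It is therefore feasible and is accepted.

Because the harmonic series diverges, every run of steps of the second kind ends. Thus $\alpha(x^{(k)},\varepsilon)=-1$ infinitely often, while $F(x^{(k)})>0$ for all $k$.

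The step of [4] that fails here is its Lemma 6: a Lipschitz constant of $\nabla g_j$ does not bound the rate at which an inactive $g_j$ grows.

## 8 Final remarks

### 8.1 Directions from a linear program

In a variant of Algorithm 1 [4, Section 9.1], the direction satisfies $\|v\|_\infty\le1$ and $f_x(v)\le\sigma\min_{\|u\|_\infty\le1}f_x(u)$. Lemma 1 holds for these directions too. Take $u$ with $\|u\|_\infty\le1$ and $\delta\in\,]0,1]$ such that $\sigma f_y(u)<-\delta\sqrt n$. For $x$ near $y$,

$$f_x(v)\le\sigma f_x(u)<-\delta\sqrt n\le-\delta\max\{\|v\|,\delta\}.$$

The proof of Theorem 1 then applies unchanged.

### 8.2 The role of the dimension

Compactness enters Theorem 1 only through the existence of an accumulation point. The proof of the first assertion therefore holds for a continuously Fréchet differentiable map from any real normed space to $\mathbb R^m$. One measures derivatives in the dual norm and reads $\alpha(x)$ as an infimum. The conclusion then applies to the norm accumulation points of any sequence generated by Algorithm 1.
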